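# Limits of Structure Compilation: When Features Can Replace Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure compilation replaces a structured model by independent log-linear classifiers with extra features. We study how many features this takes when weights are bounded, inputs are arbitrary, and error is the average KL-divergence between marginals. For conditional random fields on planar or, more generally, hyperfinite graphs of bounded degree, we prove a dichotomy. Either local windows suffice, and the number of features is polynomial in the vocabulary size V, or every feature set needs 2^(V^γ) features for some γ > 0. The second case occurs exactly when the model has a first-order phase transition. For an arbitrary family of bounded-degree graphs, all models can be compiled exactly when the family does not percolate. We also exhibit a parser with bounded weights whose tag marginals need 2^Ω(V) features.

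## 1. Introduction

Structured models predict many labels jointly, and they pay for this with inference at test time. Liang et al. (2008) proposed to avoid that cost by *structure compilation*: a conditional random field (CRF) labels a large amount of data, and an independent logistic regression (ILR) with more features is trained on the result. This closed the gap for part-of-speech tagging, but not for named entities or for their stronger parser. They suggested that parsing would need richer features.

Can richer features always close the gap? Liang et al. decomposed the error of one feature set into coherence, nonlinearity and global information. A negative answer has to cover every feature set, including features that read the whole input and perform arbitrary computations on it.

We answer the question in two forms, for bounded weights and graphs of bounded degree. Section 3.1 fixes the edge potentials. On hyperfinite graphs, which include planar graphs and grids, polynomially many features suffice if and only if local windows do. Section 3.2 fixes only the graphs, which may be arbitrary, and shows that percolation decides whether all models on them can be compiled. On square grids, exponentially many features can gain almost nothing over the base features. Section 4 shows that a parser can need exponentially many features, although CRFs on fixed trees never do.

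Earlier positive results concern other quantities or assume that the model generates the input. Jung and Shah (2006) cut graphs into small pieces to approximate log-partition functions. Sharan et al. (2018) showed that windows predict the output of a hidden Markov model. El Alaoui and Montanari (2021) showed that local estimators are optimal on amenable graphs when some labels are revealed. Häggström (2000) related percolation to the existence of phase transitions, which explains when windows fail but says nothing about other features.

Lower bounds against arbitrary features are known for classes of Boolean functions (Ben-David et al., 2002; Sherstov, 2011; Kamath et al., 2020). Koehler and Mossel (2022) gave lower bounds against low-degree polynomials for inferring the root of a tree. Our main step is to show that *any* first-order transition lets a model compute a hard class of functions, with the answer visible at a constant fraction of its nodes.

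## 2. Counting Features

This section defines the two kinds of model and the quantity we study. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $n, K, V$ | numbers of nodes, labels and words |
| $\nu$, $\nu_h$ | a structure, and its tilt by a field $h$ |
| $m(\rho)$ | the $n\times K$ array of marginals of $\rho$ |
| $p_\theta$, $q_w$ | teacher and student |
| $N$ | features needed |
| $N^*$ | features needed when the input distribution is known |

*Table 1.* Notation.

### 2.1. Teachers

A *structure* is a distribution $\nu$ on $[K]^n$. It is *$\kappa$-soft* if changing one label changes $\nu$ by a factor of at most $e^\kappa$. A family of structures with a common $K$ is *soft* if one $\kappa$ serves for all its members. For a *field* $h\in\mathbb R^{n\times K}$, let

$$\nu_h(y)\propto \nu(y)\exp\sum_i h_i(y_i).$$

An input is a word at each node, $x\in[V]^n$. A *teacher* has weights $\theta\in[-B,B]^{V\times K}$ and predicts $p_\theta(\cdot\mid x)=\nu_h$, where $h_i=\theta_{x_i}$.

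A CRF on a graph $G$ with edge potential $g:[K]^2\to\mathbb R$ has

$$\nu(y)\propto\exp\sum_{(i,j)\in G}g(y_i,y_j).$$

These CRFs form a soft family when $g$ is fixed and the degrees are at most some $\Delta$.

### 2.2. Students

A feature map is any function $\Phi(x,i,a)\in\mathbb R^N$. It may depend on $\nu$, but not on $\theta$. The *student* is the ILR

$$q_w(a\mid x,i)\propto\exp\{w^\top\Phi(x,i,a)\},$$

and its *loss* is

$$\mathbb E_x\,\frac1n\sum_i \mathrm{KL}\big(p_\theta(y_i\mid x)\,\|\,q_w(\cdot\mid x,i)\big).$$

This is the per-node approximation error of Liang et al. without the coherence term, which no features can reduce.

Let $N(V,B,\varepsilon)$ be the least dimension of a feature map for which the infimum of the loss over $w$ is at most $\varepsilon$, for every teacher and every input distribution. Define $N^*$ in the same way, but let the feature map depend on the input distribution, and take the worst distribution. Then $N^*\le N$, and both are nondecreasing in $V$. For a family of structures we take the supremum over its members.

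### 2.3. Windows

*Window features of order $k$* assign each node a type and a list of at most $k$ nodes within distance $k$. The vector $\Phi(x,i,a)$ is the indicator of the type of $i$, the words on its list, and $a$. Prediction is then a table lookup.

A family of CRFs *compiles into windows* if, for all $B$ and $\varepsilon>0$, window features can match every teacher with loss at most $\varepsilon$ on every input. The order and the number of types must be bounded independently of $V$ and the graph. In that case $N=O(V^k)$, where $k$ may depend on $B$ and $\varepsilon$.

## 3. Analysis

For arrays in $\mathbb R^{n\times K}$, write $\langle u,v\rangle=\frac1n\sum_{i,a}u_{ia}v_{ia}$ and $\|u\|^2=\langle u,u\rangle$.

### 3.1. Which Models Compile?

Call a family of structures *stable* if for all $B$ and $c>0$ there is $\delta>0$ such that, for every member $\nu$,

$$\|h\|_\infty,\|h'\|_\infty\le B,\quad \|h-h'\|_\infty\le\delta\quad\Longrightarrow\quad \|m(\nu_h)-m(\nu_{h'})\|<c.$$

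In an unstable family, arbitrarily small changes of the node weights move a constant fraction of the marginals. This is what we mean by a first-order phase transition. It always prevents compilation (see Appendix A.1 for the proof):

**Theorem 1.** *For every soft, unstable family of structures there are $B,\varepsilon,\gamma>0$ such that $N(V,B,\varepsilon)\ge 2^{V^\gamma}$ for all large $V$. Moreover, $N^*(V,B,\varepsilon)$ grows faster than every polynomial in $V$.*

The proof finds two phases whose marginals are as far apart as possible. Each word then casts a weak vote for one of them, and the whole model follows the majority. The teacher's weights decide how each word votes, and the resulting majority functions cannot be approximated within a space of small dimension.

A family of graphs is *hyperfinite* if for each $\delta>0$ there is $k$ such that deleting at most $\delta n$ edges splits any member into components of at most $k$ nodes. Examples are grids of fixed dimension and bounded-degree planar graphs (Lipton & Tarjan, 1980). For these graphs, instability is the only obstacle (see Appendix A.2):

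**Theorem 2** (Dichotomy for models)**.** *Fix an edge potential and a hyperfinite family of bounded-degree graphs. The following are equivalent for the resulting CRFs.*

1. *They are stable.*
2. *They compile into windows.*
3. *For all $B,\varepsilon>0$, $N^*$ is bounded by a polynomial in $V$.*
4. *For all $B,\varepsilon>0$, $N\le 2^{V^{o(1)}}$.*

This links two terms in the decomposition of Liang et al. If global information remains important at every window size, then no polynomial set of features can supply the required nonlinearity, even with access to the whole input.

**Binary segmentation.** For the usual attractive model on images, the boundary is explicit.

**Corollary 1.** *Take square grids, labels $\pm1$ and $g(y,y')=\beta yy'$ with $\beta\ge0$. If $\beta\le\frac12\log(1+\sqrt2)$, these CRFs compile into windows. Otherwise $N\ge2^{\Omega(V)}$ for some $B,\varepsilon>0$, on grids with $V^{O(1)}$ nodes.*

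The lower bound is close to the cost of listing all teachers. Round $\theta$ to multiples of $\varepsilon/2n$, and use the log-marginals of each rounded teacher as one feature. This gives $N\le(4Bn/\varepsilon+1)^{KV}$, which is $2^{O(V\log V)}$ here.

### 3.2. Which Graphs Compile?

Keep each edge independently with probability $p$, and let $C_i$ be the component of node $i$. A family of graphs *percolates* if there are $p<1$ and $c>0$ such that, for every $L$, some member satisfies

$$\frac1n\sum_i\mathbb P_p(|C_i|\ge L)\ge c.$$

The next theorem does not require hyperfiniteness (see Appendix A.3):

**Theorem 3** (Dichotomy for graphs)**.** *Consider any family of bounded-degree graphs.*

1. *If it does not percolate, its CRFs compile into windows for every $K$ and every edge potential.*
2. *If it percolates, there are a symmetric edge potential on six labels and $B,\varepsilon>0$ with $N^*\ge2^{\Omega(V)}$.*

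**Corollary 2.** *Fix $\Delta\ge4$ and take the graphs of degree at most $\Delta$ in a minor-closed class. Their CRFs compile into windows for every edge potential if and only if the class has bounded treewidth.*

**The size of the gap.** On grids, the failure is nearly total and occurs on small instances (see Appendix A.4):

**Theorem 4.** *For each $\delta\in(0,0.1)$ there are a symmetric edge potential on six labels and constants $B,\gamma>0$ with the following properties.*

1. *For all large $V$, there are a square grid with $O(V^2)$ nodes, an input distribution and a set of teachers such that every feature map of dimension at most $2^{\gamma V}$ has optimal loss at least $\log2-\delta$, on average over the teachers. This holds even if each node has its own student weights. Features that see only the current word achieve loss $\log2+\delta$.*
2. *On grids of width $W$ and arbitrary length, $N(V,B,\frac12)=V^{\exp\Theta(W)}$, for large $W$ and for $V$ sufficiently large in terms of $W$.*

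Exact inference at width $W$ costs $e^{O(W)}$ per node. Part 2 says that removing the structure moves a cost of this form into the exponent of the vocabulary size.

**Unlabeled data.** A kernel student trained on $\ell$ automatically labeled inputs lies in the span of at most $\ell nK$ kernel functions. In part 1 the input distribution does not depend on the teacher, so neither does this span. Every fixed kernel therefore needs $\ell=2^{\Omega(V)}$ inputs to bring the average loss below $\log 2-\delta$.

## 4. Parsing

By Corollary 2, CRFs on fixed trees of bounded degree compile into windows. A parser also sums over the shape of the tree, and this changes the answer.

### 4.1. Model

A parse is a binary tree whose internal nodes carry symbols from $\{S,X_1,X_2\}$ and whose leaves carry tags from $\{U,L_1,R_1,L_2,R_2\}$. Every binary rule is allowed, and $\beta=160$. For $c\in\{1,2\}$:

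- The rule $S\to L_cX_c$ scores $\beta$.
- Every expansion of $X_c$ other than $X_c\to SR_c$ scores $-\beta$.
- All other rules score $0$.

Let $\nu(y)$ be proportional to the sum of $e^{\text{score}}$ over parses with tags $y$. This structure is $\beta$-soft. The teacher $p_\theta$ is the tag distribution of a log-linear parser with lexical weights $\theta$.

### 4.2. Results

**Theorem 5.** *For this grammar there are $B,\varepsilon>0$ such that $N\ge2^{\Omega(V)}$, on sentences of length $V^{O(1)}$.*

The transition arises because constituents cannot cross: two long sequences of nested brackets compete, and only one can be used (see Appendix A.5). Tags are the labels of spans of length one, so the bound applies to any independent model of labeled spans.

## 5. Conclusion

For bounded weights and degrees, first-order transitions determine which CRFs on hyperfinite graphs can be compiled, and percolation determines which graphs allow every CRF to be compiled. Our lower bounds concern log-linear students and specially constructed input distributions. They do not say how large the gap is on natural text. It remains open whether stability implies compilation on graphs that are not hyperfinite.

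## A. Proofs

We use three elementary facts throughout.

**(F1)** If two unnormalized log-densities differ by at most $a$ everywhere, their probabilities differ by a factor of at most $e^{2a}$. Their KL-divergence is then at most $2a$.

**(F2)** If $\mathrm{KL}(\rho\|\nu_h)\le\eta n$, then $\langle v,m(\nu_{h+v})\rangle\ge\langle v,m(\rho)\rangle-\eta$ for every field $v$. This holds because $\nu_{h+v}$ maximizes $\langle v,m(\cdot)\rangle-\mathrm{KL}(\cdot\|\nu_h)/n$.

**(F3)** If $\nu$ is $\kappa$-soft and $\|h\|_\infty\le B+1$, every marginal of $\nu_h$ is at least $p_0=e^{-\kappa-2B-2}/K$.

Call $\nu_h$ *$(c,\eta)$-split* if there are distributions $\rho^\pm$ with $\mathrm{KL}(\rho^\pm\|\nu_h)\le\eta n$ and $\|m(\rho^+)-m(\rho^-)\|\ge c$. Lemma 1 turns a split model into a majority gate. Lemmas 2 and 3 supply hard functions.

**Lemma 1** (Switch)**.** *Given $K,\kappa,B,c$, there are constants $k,C$ such that the following holds for all large $D$. Suppose $\nu$ is $\kappa$-soft, $\|h\|_\infty\le B$, and $\nu_h$ is $(c,D^{-k})$-split. Then there are a field $v$ with $\|v\|_\infty\le1$ and at most $C$ distinct rows, an array $F$ with zero row sums, and a number $\alpha$, with this property.*

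*Let $s\in\{\pm1\}^D$ have nonzero sum, with sign $\sigma$. Draw $j(1),\dots,j(n)$ independently and uniformly from $[D]$, and let $m$ be the marginals under the field $h_i+s_{j(i)}v_i$. If $q_1,\dots,q_n$ are distributions, possibly depending on $j(\cdot)$, and $\lambda=\mathbb E\frac1n\sum_i\mathrm{KL}(m_i\|q_i)$, then*

$$\big|\alpha+\mathbb E\langle F,\log q\rangle-\sigma\big|\le\tfrac1{12}+C(\sqrt\lambda+\lambda).\tag{1}$$

*Proof.* Fix a small $\xi>0$, depending only on $c$ and $p_0$.

*Choosing two phases.* Let $S(\eta)=\{m(\rho):\mathrm{KL}(\rho\|\nu_h)\le\eta n\}$. This set is compact, and its squared diameter $d(\eta)$ is nondecreasing and at most $2$. Put $J=\lceil2/\xi\rceil$ and $k=2J+2$. Among the values $\eta=D^{2l-k}$ with $0\le l<J$, one satisfies

$$d(D^2\eta)\le d(\eta)+\xi.\tag{2}$$

Fix this $\eta$, which is at most $D^{-4}$. Choose $m^\pm\in S(\eta)$ at maximal distance and put $f=m^+-m^-$, so that $\|f\|\ge c$. Round the entries of $f$ toward zero to multiples of $\xi$, obtaining $\hat f$. Set $t=D^{3/2}\eta$ and $v=t\hat f$. By (F1), $m\in S(2t)\subseteq S(D^2\eta)$.

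*The majority selects a phase.* The signs $r_i=s_{j(i)}$ are independent, with a common mean $\bar s$ satisfying $|\bar s|\ge1/D$. By (F2),

$$\frac1n\sum_i r_i\,\hat f_i^\top(m^\sigma_i-m_i)\le\eta/t.$$

By (F1), flipping $r_i$ changes $\hat f_i^\top m_i$ by at most $e^{4t}-1\le8t$. So replacing each $r_i$ by $\bar s$ in the displayed sum, while keeping $m$, changes its expectation by at most $8t$. Hence, for large $D$,

$$\sigma\,\mathbb E\langle\hat f,m^\sigma-m\rangle\le D(\eta/t+8t)\le D^{-1/2}+8D^{-3/2}\le\xi.$$

Replacing $\hat f$ by $f$ costs at most $2\xi$. Now

$$\|m-m^\sigma\|^2=\big(\|m-m^{-\sigma}\|^2-\|f\|^2\big)+2\sigma\langle f,m^\sigma-m\rangle,$$

and the first term is at most $\xi$ by (2). Therefore

$$\mathbb E\|m-m^\sigma\|^2\le7\xi.\tag{3}$$

*Reading the phase from log-probabilities.* Write $\check u=\max(u,p_0)$ entrywise, and let $\Lambda(u)=\langle f,\log\check u\rangle$. This function is $(\sqrt2/p_0)$-Lipschitz. By (3), applied with each sign, and (F3), we have $\|\check m^\pm-m^\pm\|\le\sqrt{7\xi}$. The logarithm has slope at least $1$ on $(0,1]$, so for small $\xi$,

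$$\Lambda(m^+)-\Lambda(m^-)\ge\|\check m^+-\check m^-\|^2\ge c^2/4.$$

Choose $\alpha$ and $b\in(0,8/c^2]$ with $\alpha+b\Lambda(m^\pm)=\pm1$, and put $F=bf$. Since $\check m=m$, (3) gives, for small $\xi$,

$$|\alpha+\mathbb E\langle F,\log m\rangle-\sigma|\le\frac{8\sqrt{14\xi}}{c^2p_0}\le\frac1{12}.$$

Finally, put $\delta_a=\log(q_{ia}/m_{ia})$ and $\psi(\delta)=e^\delta-1-\delta$. Then $\mathrm{KL}(m_i\|q_i)=\sum_am_{ia}\psi(\delta_a)$, so $\psi(\delta_a)\le\mathrm{KL}(m_i\|q_i)/p_0$ for each $a$. Also $|\delta|\le\sqrt{2\psi(\delta)}+\psi(\delta)$ for all real $\delta$, and $\sum_a|f_{ia}|\le2$. Jensen's inequality now gives (1). □

The next lemma is an instance of the pattern matrix method (Sherstov, 2011).

**Lemma 2.** *There is an absolute constant $M$ such that the following holds for large odd $D$. Define $A[u,z]=\operatorname{sign}\sum_ju_{j,z_j}$ for $u\in\{\pm1\}^{D\times M}$ and $z\in[M]^D$. Every matrix $A'$ within $1/6$ of $A$ in each entry has rank greater than $2^D+1$.*

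*Proof.* Approximating majority on $\{\pm1\}^D$ within $1/3$ requires degree at least $\gamma_0D$, for an absolute $\gamma_0>0$ (Paturi, 1992). By linear programming duality, there is a function $\phi$ with $\mathbb E|\phi|=1$, correlation at least $1/3$ with majority, and no Fourier coefficients below degree $\gamma_0D$. All its Fourier coefficients have magnitude at most $1$.

Let $\Psi[u,z]=\phi(u_{1,z_1},\dots,u_{D,z_D})$, and take norms with respect to uniform probability measures. For $I\subseteq[D]$, the matrix $\prod_{j\in I}u_{j,z_j}$ has operator norm $M^{-|I|/2}$, because its columns are equal or orthogonal according to $z_I$. Thus $\|\Psi\|_{\rm op}\le2^DM^{-\gamma_0D/2}\le2^{-D}$ for a large constant $M$. It follows that

$$\tfrac16\le\mathbb E_{u,z}\Psi[u,z]A'[u,z]\le2^{-D}\cdot\tfrac76\sqrt{\operatorname{rank}A'}.\qquad\square$$

**Lemma 3.** *For $u\in\{\pm1\}^{r\times M}$ and $z\in[M]^r$, let $\chi_u(z)=\prod_lu_{l,z_l}$. Let $0<\zeta<1/2$, and let $\mathcal U$ be a space of functions of $z$ with dimension $N\le\zeta^2M^{r/2}$. For at least a $1-\zeta$ fraction of $u$, there is $\psi\perp\mathcal U$ such that $\psi\chi_u\in[0,1]$ everywhere and $\psi\chi_u\ge1-2\zeta$ on at least a $1-\zeta$ fraction of $z$.*

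*Proof.* We use the coherence-reducing reweighting of Cohen et al. (2015). For every $a>0$, it gives weights $\omega(z)\in[0,1]$, at most $N/a$ of them different from $1$, such that the orthogonal projection $\Pi$ onto $\omega\mathcal U$ has all diagonal entries at most $a$. Take $a=N/(\zeta M^r)$.

For uniform $u$, the values of $\chi_u$ are uncorrelated signs, so $\mathbb E\sum_z(\Pi\chi_u)(z)^2\le N$. With probability at least $1-\zeta$, the sum is at most $N/\zeta$. In that case $|\Pi\chi_u|\le\sqrt{aN/\zeta}\le\zeta$ everywhere. Take $\psi=\omega\,(\chi_u-\Pi\chi_u)/(1+\zeta)$. □

**Lemma 4.** *Under the hypotheses of Lemma 1, suppose $D$ is odd and $h$ has at most $T$ distinct rows. Then $N(C'TD,B+1,\varepsilon)\ge2^D$, where $C'$ and $\varepsilon>0$ depend only on $K,\kappa,B,c$.*

*Proof.* Choose $\varepsilon$ with $C(\sqrt{2\varepsilon}+2\varepsilon)\le1/12$. A word consists of a row $h_i$, a row $v_i$, a slot $j\in[D]$ and a value $a\in[M]$, with $M$ from Lemma 2. Teacher $u$ gives this word the weights $h_i+u_{j,a}v_i$. For $z\in[M]^D$, let $x^z$ be the random input with the word $(h_i,v_i,j(i),z_{j(i)})$ at node $i$.

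Suppose a feature map of dimension $N$ achieves loss $\varepsilon$. There are finitely many inputs and the loss is convex in $w$. By the minimax theorem, each teacher has weights $w_u$ with loss at most $2\varepsilon$ on every input.

The rows of $F$ sum to zero, so the normalizers of the student cancel in $\langle F,\log q\rangle$. The matrix

$$A'[u,z]=\alpha+\mathbb E\langle F,\log q_{w_u}(\cdot\mid x^z,\cdot)\rangle=\alpha+w_u^\top\,\mathbb E\,\frac1n\sum_{i,a}F_{ia}\Phi(x^z,i,a)\tag{4}$$

therefore has rank at most $N+1$. By (1), it is within $1/6$ of $A$. Apply Lemma 2. □

### A.1. Proof of Theorem 1

Let $B,c$ witness instability. Given $D$, put $\delta=D^{-k}/4$ and choose $\nu,h,h'$ that violate stability for this $\delta$. Round $h$ toward zero to multiples of $\delta$, obtaining $\hat h$. By (F1), the distributions $\nu_h$ and $\nu_{h'}$ show that $\nu_{\hat h}$ is $(c,D^{-k})$-split. The field $\hat h$ has $D^{O(1)}$ distinct rows, so Lemma 4 proves the first claim, with weight bound $B+1$.

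For the second claim, fix a large odd $r$. On $b\in\{\pm1\}^r$, consider

$$P(b)=\pm\prod_{l\in\mathbb Z,\ |l|\le\lceil5\sqrt r\rceil}(b_1+\dots+b_r-2l).$$

This polynomial never vanishes and has degree $d=O(\sqrt r)$. With the right choice of sign, $\operatorname{sign}P(b)=\prod_lb_l$ whenever $|\sum_lb_l|\le10\sqrt r$. By Chebyshev's inequality, this covers at least 99% of all $b$.

Write $P$ as a sum of $D$ monomials with coefficients $\pm1$, first multiplying it by an integer so that $D$ is large enough for Lemma 1. Take a split model $\nu_{\hat h}$ for this $D$, as above. Now let $M$ be large and modify the construction in Lemma 4:

- The input is determined by a uniform $z\in[M]^r$ and the slots $j(\cdot)$.
- A word in slot $j$ records $z_l$ for the variables $l$ of the $j$th monomial.
- Teacher $u\in\{\pm1\}^{r\times M}$ uses as $s_j$ the value of that signed monomial at $b_l=u_{l,z_l}$.

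The vocabulary has size $O_r(M^d)$, and the input distribution does not depend on $u$.

Suppose $N$ features achieve loss $\varepsilon$ on this distribution. By (1), (4) and Jensen's inequality, there are functions $A'[u,\cdot]$ in a common space of dimension at most $N+1$ with $\mathbb E_z|A'-\operatorname{sign}P|\le1/6$. For at least 90% of $u$, $\operatorname{sign}P$ agrees with $\chi_u$ on at least 90% of $z$. If $N+1\le M^{r/2}/100$, Lemma 3 with $\zeta=0.1$ gives such a $u$ and a function $\psi$ with

$$0=\mathbb E_z[\psi A']\ge0.7-0.2-\tfrac16>0,$$

a contradiction. Hence $N^*\ge V^{r/(2d)-o(1)}$, and $r/d$ can be made arbitrarily large. □

### A.2. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Statement 2 implies statements 3 and 4, and each of these implies statement 1 by Theorem 1.

Assume stability. Delete at most $\delta n$ edges to leave components of at most $k$ nodes. For a field $h$ with $\|h\|_\infty\le B$, let $\rho$ be the CRF with that field on the remaining graph. By (F1), $\mathrm{KL}(\rho\|\nu_h)\le\eta n$ with $\eta=2\delta\|g\|_\infty$. Put $f=m(\rho)-m(\nu_h)$. By (F2), for $0<t\le1$,

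$$\|f\|^2\le\langle f,m(\nu_{h+tf})-m(\nu_h)\rangle+\eta/t.$$

Stability makes the first term at most $p_0\varepsilon/2$ for small $t$, uniformly in the graph and $h$. Then choose $\delta$ so that the second term is at most $p_0\varepsilon/2$.

Bounding KL by $\chi^2$, the prediction $m(\rho)$ has loss at most $\|f\|^2/p_0\le\varepsilon$. At node $i$, it depends only on the shape of the component, the position of $i$ in it, and its words. Window features represent it exactly. □

*Proof of Corollary 1.* The spontaneous magnetization $m^*$ of the square-lattice Ising model vanishes exactly when $\beta\le\frac12\log(1+\sqrt2)$ (Yang, 1952).

Suppose $m^*=0$. By monotonicity, the teacher's marginal at $i$ lies between those obtained by fixing all labels outside the ball of radius $r$ to $-1$ and to $+1$. Ding et al. (2023) proved that, in any ferromagnetic Ising model, the gap between these two marginals is largest at zero external field. By Griffiths' inequality, it is at most the corresponding gap in $\mathbb Z^2$, which tends to $0$ as $r\to\infty$. The student can therefore predict the marginal with boundary $+1$, and (F3) converts the gap into a bound on the loss.

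Suppose $m^*>0$. At zero field, the models with plus and minus boundary conditions have KL-divergence $O(\sqrt n)$ from $\nu$, by (F1). Thus $\nu$ is $(m^*,O(n^{-1/2}))$-split. Apply Lemma 4 with $T=1$ and $n=O(D^{2k})$. □

### A.3. Proofs of Theorem 3 and Corollary 2

*Proof of part 1.* We use disagreement percolation (van den Berg & Maes, 1994) on edges. Shift $g$ so that $0\le g\le\beta$, and put $p=1-e^{-\beta}$. Given the labels, declare each edge open independently with probability $1-e^{-g(y_i,y_j)}$. Given the states of any other edges, an edge is then open with probability at most $p$. Conditioning on an edge being closed removes its potential.

Compare the CRF on $G$ with the CRF that keeps only the edges inside the ball of radius $r$ around $i$. Let $A$ start as the complement of the ball. Repeatedly choose an unrevealed edge touching $A$ and draw one uniform number $U\in[0,1]$. In each model, open the edge if $U$ is below its conditional probability of being open. If $U\le p$, add its endpoints to $A$.

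At the end, every edge leaving $A$ is closed in both models. The labels outside $A$ therefore have the same conditional law in both. So the total variation distance between the two marginals at $i$ is at most

$$\mathbb P_p(C_i\text{ leaves the ball})\le\mathbb P_p(|C_i|>r).\tag{5}$$

If the family does not percolate, the average of (5) over $i$ tends to $0$ uniformly as $r\to\infty$. By (F3), so does the loss of the truncated prediction. This prediction depends only on the ball and its words. □

For part 2 we prove a quantitative statement. Given a set of nodes $P$, let

$$\bar a=\frac pn\sum_{i:\ \mathrm{dist}(i,P)\ge2r}\mathbb P_p(C_i\cap P\ne\emptyset).$$

Let $\varphi(a)=\log2-H(\frac{1+a}2)$ for $a\in[0,1]$, where $H$ is the binary entropy, and let $\varphi(a)=0$ for $a<0$. This function is convex and nondecreasing.

**Lemma 5.** *Given $\Delta$, $p<1$ and $0<\zeta<1/2$, there are a symmetric edge potential on six labels and a bound $B$ with the following property. For every graph of degree at most $\Delta$ and all $P,r,M$, there are an input distribution over $rM+3$ words and a set of teachers such that any $N\le\zeta^2M^{r/2}$ features have average optimal loss at least $(1-2\zeta)\varphi(\bar a-3\zeta)$. The student may use separate weights at each node.*

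*Proof.* *The model.* A label is a pair $(\sigma,t)$ of a spin $\sigma=\pm1$ and a color $t\in\{0,1,2\}$. An edge scores $\beta\sigma\sigma'$ if the colors agree and $-\beta\sigma\sigma'$ otherwise. Choose $\beta$ with $(e^{2\beta}-1)/4\ge p/(1-p)$. Each word prefers one color, and gives the other two the weight $\log\lambda$ for a small constant $\lambda>0$.

The *level* of $i$ is $\min(\mathrm{dist}(i,P),2r)$. Draw $z\in[M]^r$ uniformly and assign words as follows.

- Level $0$ has a word that prefers color $0$ and also adds the score $\beta\sigma$.
- Level $2l>0$ has one of two fixed words, preferring color $l\bmod2$.
- Level $2l-1$ has the word $(l,z_l)$. Under teacher $u\in\{\pm1\}^{r\times M}$, it prefers color $2$ if $u_{l,z_l}=1$ and color $l\bmod2$ otherwise.

Let $\gamma_i$ be $-1$ raised to the number of changes of preferred color from level $0$ to the level of $i$. At level $2r$ we have $\gamma_i=\chi_u(z)$. Substitute $\sigma_i=\gamma_i\sigma'_i$, a gauge transformation of the kind used by Rebeschini and van Handel (2015). With $\tau=\tanh\beta$, the factor of an edge $e=(i,j)$ becomes proportional to

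$$1+\tau k_e\sigma'_i\sigma'_j=(1-\tau k_e)+2\tau k_e\,\mathbb I[\sigma'_i=\sigma'_j].\tag{6}$$

Here $k_e=\pm1$ depends on the two colors. Edges join equal or adjacent levels, so $k_e=1$ when both colors are preferred. Represent the extra score on $P$ by edges with $k_e=1$ to a ghost node of spin $+1$.

*Summing out the colors.* Expand the product of the factors (6), calling an edge open when its second term is chosen. After summing over colors, a set $\omega$ of open edges has weight

$$Z_\omega\prod_{e\notin\omega}(1-\tau)\prod_{(i,j)\in\omega}2\tau\,\mathbb I[\sigma'_i=\sigma'_j],\qquad Z_\omega=\sum_t\lambda^{\#\{i:\ t_i\text{ not preferred}\}}\prod_ev_e(t).\tag{7}$$

The factor $v_e$ is $k_e$ on open edges and $(1-\tau k_e)/(1-\tau)$ on closed edges. Thus $|v_e|\le e^{2\beta}$, and $v_e=1$ when both colors are preferred.

We control $Z_\omega$ by the induction of Dobrushin (1996). Let $Z(S)$ be the part of the sum in which all nodes outside $S$ have their preferred colors, so that $Z(\emptyset)=1$. We claim that $|Z(S)/Z(S-i)-1|\le0.1$ for $i\in S$.

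Group the terms of $Z(S)-Z(S-i)$ by the connected component $A\ni i$ of nodes with non-preferred colors. There are at most $(e\Delta)^k$ such sets of size $k$. Each contributes a factor of magnitude at most $(2\lambda e^{2\beta\Delta})^k$, times $Z(S')$, where $S'$ is $S$ without $A$ and its neighbors. By induction, $0<Z(S')\le(10/9)^{(\Delta+1)k}Z(S-i)$. For small $\lambda$, the sum over $k\ge1$ is at most $0.1\,Z(S-i)$, which proves the claim.

Hence $Z_\omega>0$. Changing the state of one edge changes $Z_\omega$ by a factor of at most $1.1^2/0.9^2<2$, as one sees by removing its endpoints from $S$.

So (7) is a positive coupling of the type of Edwards and Sokal (1988). Given $\omega$, clusters not containing the ghost have independent uniform spins $\sigma'$. Opening an edge removes at most one such cluster. The odds that an edge is open, given all other edges, are therefore at least

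$$\frac14\cdot\frac{2\tau}{1-\tau}=\frac{e^{2\beta}-1}4\ge\frac p{1-p}.$$

Thus $\omega$ dominates independent percolation with parameter $p$. For $i$ at level $2r$,

$$\chi_u(z)\,\mathbb E[\sigma_i\mid x]\ge a_i:=p\,\mathbb P_p(C_i\cap P\ne\emptyset).$$

We also take $\lambda$ so small that $2\lambda e^{2\beta\Delta}\le\zeta$. Every node then has its preferred color with probability at least $1-\zeta$.

*The student.* Fix $i$ at level $2r$. Let $\mu$ be its marginal, and let $y_\pm$ be the labels with spin $\pm1$ and color $r\bmod2$. With $\chi=\chi_u(z)$, we have $\mu(y_\chi)-\mu(y_{-\chi})\ge a:=a_i-\zeta$. Assume $a>0$, since otherwise the bound claimed below is trivial.

Apply Lemma 3 to the span of the $N$ coordinates of $z\mapsto\Phi(x,i,y_+)-\Phi(x,i,y_-)$. When $\psi$ exists, form $\tilde\mu$ from $\mu$ by moving mass $b=a\psi\chi/2$ from $y_\chi$ to $y_{-\chi}$. By orthogonality, every student has the same expected log-loss under $\mu$ and $\tilde\mu$. Its expected KL-divergence from the teacher is therefore at least the expected entropy of $\tilde\mu$ minus that of $\mu$.

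The two masses sum to at most $1$ and differ by at least $2b$. So the entropy increases by

$$\int_0^b\log\frac{\mu(y_\chi)-s}{\mu(y_{-\chi})+s}\,ds\ge\int_0^b\log\frac{1+2(b-s)}{1-2(b-s)}\,ds=\varphi(2b).$$

Averaging over $z$ and $u$, the optimal loss at $i$ is at least

$$(1-\zeta)^2\varphi\big((1-2\zeta)a\big)\ge(1-2\zeta)\varphi(a_i-3\zeta).$$

Jensen's inequality over the nodes completes the proof. □

*Proof of part 2.* Let $p,c$ witness percolation; we may assume $p\ge3/4$ and $\Delta\ge2$. Put $M=2$ and $r=\lfloor(V-3)/2\rfloor$. Choose a graph that witnesses percolation at size $L$, and include each node in $P$ independently with probability $\delta$. Then

$$\mathbb E\bar a\ge pc\big(1-(1-\delta)^L\big)-\delta\Delta^{2r}.$$

Taking $\delta$ small and then $L$ large gives a set $P$ with $\bar a\ge c/2$. Apply Lemma 5 with $\zeta=c/12$. □

*Proof of Corollary 2.* A minor-closed class of unbounded treewidth contains all square grids (Robertson & Seymour, 1986), and these percolate by (8) below.

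Suppose instead that the treewidth is bounded. Repeatedly cutting at a bag of a tree decomposition shows that, for every $S$, deleting at most $Cn/S$ edges leaves components of at most $S$ nodes. Here $C$ depends only on the treewidth and $\Delta$. At most $2Cn/b$ nodes lie in components with more than $b$ boundary edges.

Fix $\delta>0$, put $b=4C/\delta$, and do this at scales $S_1<\dots<S_k$. All but $\delta n$ nodes have a boundary of at most $b$ edges at half of the scales or more. For $l<l'$, the edges deleted at scale $S_{l'}$ meet the scale-$S_l$ boundaries of at most $2CnS_l/S_{l'}$ nodes. If the scales grow quickly enough, all but $\delta n$ nodes therefore have pairwise disjoint boundaries.

For a node with both properties,

$$\mathbb P_p(|C_i|>S_k)\le\big(1-(1-p)^b\big)^{k/2}.$$

Since $\delta$ and $k$ are arbitrary, the family does not percolate. Apply Theorem 3. □

### A.4. Proof of Theorem 4

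Take a $W\times L$ grid with $W\le L\le e^W$, and let $P$ be its first column. We use the Peierls argument. If $C_i$ misses $P$, a dual path or cycle of closed edges separates them. If it has $k<W$ edges, it lies within distance $O(k)$ of $i$, which leaves $O(k^23^k)$ possibilities. For $k\ge W$ there are $O(WL3^k)$ possibilities. For $p$ near $1$,

$$\mathbb P_p(C_i\cap P=\emptyset)=O(1-p)+O\big(WL\,(3(1-p))^W\big).\tag{8}$$

This tends to $0$ as $p\to1$, uniformly in $W$ and $L$. So for a suitable $p$ and any $r\le\zeta L/2$, we have $\bar a\ge1-2\zeta$. For small $\zeta$, Lemma 5 gives loss at least $\log2-\delta$ whenever $N\le\zeta^2M^{r/2}$.

For part 1, take $M=2$, $r=\lfloor(V-3)/2\rfloor$ and $W=L=\lceil2r/\zeta\rceil$. A student that sees only the current word can predict a uniform spin, and give probability $1-\zeta$ to the preferred color and $\zeta/2$ to each other color. Its loss is at most $\log2+\delta$ for small $\zeta$.

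For the lower bound in part 2, take $L=\lfloor e^W\rfloor$, $r=\lfloor\zeta L/2\rfloor$ and $M=\lfloor(V-3)/r\rfloor$. For the upper bound, use the left side of (5), with the $p$ defined there. All edges between two consecutive columns are closed with probability $e^{-O(W)}$, independently for different pairs of columns. A window of $e^{O(W)}$ nodes therefore suffices. □

### A.5. Proof of Theorem 5

Divide a sentence of length $n=4\ell$, with $\ell\ge2$, into four equal blocks. Their *own tags* are $L_1,L_2,R_1,R_2$, in that order. The field gives $0$ to $U$, $-\beta/4$ to the own tag, and $-2\beta$ to the remaining tags. For a parameter $t\in[-20,20]$, add $t$ to the own tag in block 1 and subtract $t$ from the own tag in block 2. This field has four distinct rows.

Let $n_c$ count the own tags in block $c$, and put $Q=(n_1-n_2)/\ell$.

An *arc* of type $c$ is a use of $S\to L_cX_c$ followed by $X_c\to SR_c$. The rule score of a parse is at most $\beta$ times its number of arcs. Distinct arcs have distinct endpoints, so an arc with an endpoint that is not an own tag gains less than that endpoint costs.

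Every remaining arc joins blocks 1 and 3 or blocks 2 and 4. Arcs cannot cross, so these all have the same type $c$. There are at most $n_c$ of them, and each pays $\beta/4$ for its right endpoint. The total score is therefore at most

$$\tfrac{3\beta}4\max(n_1,n_2)-\tfrac\beta4(n_1+n_2)+tQ\ell\le\tfrac{\beta\ell}4(1+|Q|)+tQ\ell.$$

A parse with $\ell$ nested arcs of the better type, and $U$ elsewhere, scores $\beta\ell/2+|t|\ell$. There are at most $(4\cdot3\cdot5)^n<e^{17\ell}$ parses.

Parses with $|Q|\le1/2$ fall short of this score by at least $\beta\ell/8=20\ell$, so their total probability is at most $e^{-3\ell}$. The same bound holds for $Q\le0$ when $t=20$, and for $Q\ge0$ when $t=-20$. By continuity, some $t$ gives

$$\mathbb P(Q>\tfrac12)=\mathbb P(Q<-\tfrac12)\ge\tfrac13.$$

Conditioning on either event costs at most $\log3$ in KL-divergence. The two conditional means of $Q$ differ by at least $1$. By the Cauchy–Schwarz inequality, the two arrays of marginals are at squared distance at least $1/8$. The model is therefore $(\frac13,\frac{\log3}n)$-split. Apply Lemma 4 with $T=4$ and $n=O(D^k)$. □
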